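# A Sixth-Root Law for Two-Point Bandits in Gradually Evolving Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider online optimization in $n$ dimensions with two-point bandit feedback, against loss functions of deviation $D$. For linear losses, the best known regret is the $O(n^{3/2}\sqrt D)$ of Chiang, Lee and Lu (2013). Like its full-information counterpart, this bound ignores the size $G$ of the gradients. We ask whether $G$ matters once $D$ is fixed, and find that it does. On the unit ball, the minimax regret is, up to universal constants, $n^{3/2}\sqrt D$ when $D\le G^2/n$, $\sqrt{nD}$ when $D\ge n^2G^2$, and $n^{7/6}G^{2/3}D^{1/6}$ in between. For $D\ge G^2$, we attain the same regret, up to logarithmic factors, on every convex body inside the ball. For smooth convex losses, we improve the best known regret from $\tilde O(n^{3/2}\sqrt{D+1})$ to $\tilde O(\sqrt{nD}+n^{5/4}D^{1/4}+n^{3/2})$.

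**Keywords:** Online Convex Optimization, Minimax Regret, Deviation, Two-Point Bandit.

## 1. Introduction

In online convex optimization, a player picks actions for $T$ rounds from a convex set $\mathcal K\subseteq\mathbb R^n$ of radius $R$, pays according to convex functions $f_1,\dots,f_T$, and is compared with the best fixed action. To model a gradually changing environment, Chiang et al. (2012) introduced the deviation

$$\sum_{t=1}^T\max_{x\in\mathcal K}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2,\qquad f_0=0. \tag{1}$$

For linear losses of deviation at most $D$, they achieved a regret of $O(R\sqrt D)$ with full information, however large the losses are.

In the two-point bandit setting of Agarwal et al. (2010), the player sees only the losses of two actions per round. If the gradients have norm at most $G$, the optimal worst-case regret has order $GR\sqrt{nT}$ (Duchi et al., 2015; Shamir, 2017). Chiang et al. (2013) brought deviation into this setting, with regrets of $O(Rn^{3/2}\sqrt D)$ for linear losses and $O(n^2\sqrt{D+\ln T})$ for smooth convex ones. Yu et al. (2026) lowered the second bound to $\tilde O(n^{3/2}\sqrt{D+1})$ and left the first unchanged. Wang et al. (2026) extended the approach to general gradient predictions. The only lower bound we know of is inherited from the worst case and has order $R\sqrt{nD}$.

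The linear bound of Chiang et al. (2013) shares a feature with the full-information one: $G$ does not appear in it. Is the size of the losses really irrelevant once their deviation is fixed?

We show that it is not, and we determine its exact effect. Let

$$L^*=\min\Big\{n,\ \max\big\{1,\ (n^2G^2/D)^{1/3}\big\}\Big\}.$$

For linear losses on the ball of radius $R$ and all large enough $T$, the minimax regret is within universal constant factors of

$$RL^*\sqrt{nD}=\begin{cases}Rn^{3/2}\sqrt D & \text{if } D\le G^2/n,\\ Rn^{7/6}G^{2/3}D^{1/6} & \text{if } G^2/n\le D\le n^2G^2,\\ R\sqrt{nD} & \text{if } D\ge n^2G^2\end{cases} \tag{2}$$

(Theorems 6 and 14). Thus the bound of Chiang et al. (2013) is the best one that does not involve $G$, and yet it can be too large by a factor of $n$. When $R=G=D=1$, the answer is $\Theta(n^{7/6})$.

For $D\ge G^2$, we attain (2) up to logarithmic factors on every feasible set (Theorem 10). For smooth convex losses, with the other parameters held constant, we obtain $\tilde O(\sqrt{nD}+n^{5/4}D^{1/4}+n^{3/2})$, which is nearly optimal for $D\ge n^3$ (Theorem 11). We leave two ranges unresolved: $G^2/n<D<G^2$ on general sets, and $D<n^3$ for nonlinear losses.

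Here is the intuition behind the exponent $1/6$. Suppose the loss vector has size $G$ and is renewed smoothly every $L<n$ rounds, so that $D\approx TG^2/L^2$. Earlier algorithms track this vector in order to reduce the variance of their estimators. That fails here, since $L$ measurements capture only an $L/n$ fraction of its squared length. However, the same measurements reveal an action that earns about $GR\sqrt{L/n}$ per round. Meanwhile, a drift that stays hidden for $T$ rounds earns the best fixed action about $GR\sqrt{n/T}$ per round. The adversary is therefore ahead only until $T\approx n^2/L$, which gives $L\approx L^*$. Accordingly, our algorithms bet on their last few measurements and use the winnings to pay for the variance of their estimators.

Cancelling variance by biasing the play with recent observations is an idea of Bubeck et al. (2019) for multi-armed bandits, and Zhang (2026) showed that it gives squared path-length bounds there. For us the main issue is how large a bet fits in $\mathcal K$. On a general set it may not fit, and we show that the part which is cut off can be used to reduce the variance instead. That step adapts a standard argument for proximal denoising (see Bhaskar et al., 2013) and relies on a theorem of Bizeul and Klartag (2025). We explore in a local geometry, following Abernethy et al. (2008) and Bubeck and Eldan (2015). Our lower bound uses a Gaussian prior, as Rusmevichientong and Tsitsiklis (2010) do for stochastic linear bandits.

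## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\mathcal P_{\mathcal C}$ for the Euclidean projection onto $\mathcal C$. The feasible set is compact and convex, with $r\mathbb B\subseteq\mathcal K\subseteq R\mathbb B$.

The losses are fixed before the game starts. They are convex, their gradients on $\mathcal K$ have norm at most $G$ and are $\lambda$-Lipschitz, and their deviation (1) is at most $D$. The player knows these parameters and the horizon $T\ge2$. In round $t$, she chooses $w_t,w_t'\in\mathcal K$ and sees $f_t(w_t)$ and $f_t(w_t')$. Her expected regret is

$$\mathbb E\sum_{t=1}^T\tfrac12\big(f_t(w_t)+f_t(w_t')\big)-\min_{\pi\in\mathcal K}\sum_{t=1}^Tf_t(\pi).$$

The symbols $O,\Omega,\Theta$ hide universal constants, and $\tilde O$ also hides a universal power of $\ln(nTR/r)$.

We describe our algorithms in terms of *probes*. To probe at $\hat x_t\in\mathcal K$ along $u_t\neq0$ means to pay $f_t(\hat x_t)$ and observe $v_t=\langle\ell_t,u_t\rangle$, where $\ell_t=\nabla f_t(\hat x_t)$. The following lemma, proved in Appendix A, justifies this.

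**Lemma 1** *Consider an algorithm that makes one probe per round. Suppose either that the losses are linear, or that for each value of its random choices, $\hat x_t$ and $u_t$ are continuous functions of $v_1,\dots,v_{t-1}$. Then it can be implemented with two-point feedback at an arbitrarily small additive cost in its worst-case expected regret.*

We divide time into blocks, and let $D_j$ denote the sum of the terms of (1) that belong to block $j$. Thus $\sum_jD_j\le D$. Telescoping and the Cauchy–Schwarz inequality give the following.

**Proposition 2** *For rounds $s,t$ in block $j$ and $x\in\mathcal K$, $\|\nabla f_s(x)-\nabla f_t(x)\|^2\le|s-t|\,D_j$.*

## 3. Meta Algorithm

Our algorithms share the form below. Each is specified by a differentiable potential $\Phi:\mathbb R^n\to\mathbb R$ with gradients in $\mathcal K$, and by a routine for blocks of $2L$ or $3L$ rounds. We write $\mathbb E_j$ for the expectation conditioned on everything before block $j$.

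> **Algorithm 1** META algorithm
>
> Let $\theta_1=0$. In block $j$:
> 1. Let $x_j=\nabla\Phi(\theta_j)$, and probe at $x_j$ in all but the last $L$ rounds.
> 2. Use the results to choose a point of $\mathcal K$, called the *bet*, and probe there in the last $L$ rounds.
> 3. Compute an estimator $g_j$ with $\mathbb E_j[g_j]=\mathbb E_j\big[\sum_{t\in\text{block }j}\ell_t\big]$.
> 4. Update $\theta_{j+1}=\theta_j-g_j$.
>
> Play $0$ in any rounds left after the last complete block.

Define the *cost* of the estimator and the *gain* of the bet by

$$S_j=\Phi(\theta_j-g_j)-\Phi(\theta_j)+\langle g_j,x_j\rangle,\qquad B_j=\sum_{t\in\text{block }j}\langle\ell_t,x_j-\hat x_t\rangle.$$

Fix $\pi\in\mathcal K$. By convexity and step 3, the expected regret against $\pi$ in block $j$ is at most

$$\mathbb E\sum_{t\in\text{block }j}\langle\ell_t,\hat x_t-\pi\rangle=\mathbb E\big[\langle g_j,x_j-\pi\rangle-B_j\big].$$

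If $\theta$ denotes the final value of $\theta_j$, telescoping gives

$$\sum_j\langle g_j,x_j-\pi\rangle=\sum_jS_j+\langle\theta,\pi\rangle-\Phi(\theta)+\Phi(0).$$

Each leftover round adds at most $GR$. This proves the following.

**Theorem 3** *If $\langle\theta,\pi\rangle-\Phi(\theta)+\Phi(0)\le A$ for all $\theta$, then*

$$\mathbb E\sum_{t=1}^T\big(f_t(\hat x_t)-f_t(\pi)\big)\le A+\sum_j\mathbb E[S_j-B_j]+3LGR.$$

In the next two sections, we choose bets whose gain cancels the cost up to a multiple of $D_j$.

## 4. Linear Loss Functions on the Ball

In this section $f_t(x)=\langle\ell_t,x\rangle$ and, after rescaling, $\mathcal K=\mathbb B$. Choose an integer $L$ and a number $\rho$ with

$$1\le L\le(n-1)/2,\qquad \rho\ge128\,n^{3/2}G/\sqrt L. \tag{3}$$

Let $\Phi(\theta)=\sqrt{\rho^2+\|\theta\|^2}$, so that Theorem 3 applies with $A=\rho$.

Fix a block, and write $\theta=\theta_j$ and $x=x_j=\theta/\Phi(\theta)$. Let $E_1$ be a one-dimensional subspace containing $\theta$, and let $E_2=E_1^\perp$. The Hessian of $\Phi$ acts on these subspaces with eigenvalues $q_1=\rho^2/\Phi(\theta)^3$ and $q_2=1/\Phi(\theta)$, both at most $1/\rho$. The next lemma, proved in Appendix B, says that these numbers control both the room for a bet and the cost of an update.

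**Lemma 4** *Let $h\in E_i$.*

*(a) If $\|h\|\le\rho/2$, then $x-q_ih\in\mathbb B$.*

*(b) If $i=2$ or $\|h\|\le\rho/2$, then $\Phi(\theta-h)-\Phi(\theta)+\langle h,x\rangle\le4q_i\|h\|^2$.*

A block has $2L$ rounds, which we number $1,\dots,2L$. Pick $i\in\{1,2\}$ uniformly, and put $E=E_i$, $q=q_i$ and $d=\dim E$. If $i=2$, let $u_1,\dots,u_{2L}$ be a uniformly random orthonormal sequence in $E$. If $i=1$, let them all equal one random unit vector of $E$. In both cases, each $u_t$ is uniform on the unit sphere of $E$, and

$$\Big\|\sum_tc_tu_t\Big\|^2\le\frac nd\sum_tc_t^2\qquad\text{for all real }c_t. \tag{4}$$

Round $t$ probes along $u_t$. Let $\psi$ clip a real number to the interval $[-G/\sqrt d,\,G/\sqrt d]$. The bet is $x-qh$ and the estimator is $g_j$, where

$$h=\frac{64nd}{L}\sum_{s=1}^L\psi(v_s)u_s,\qquad g_j=2d\sum_{t=1}^{2L}v_tu_t.$$

By (3) and (4), $\|h\|\le64n^{3/2}G/\sqrt L\le\rho/2$, so the bet is feasible. Let $a_t=\mathcal P_E(\ell_t)$. Given $i$, the mean of $g_j$ is $2\sum_ta_t$, and averaging over $i$ gives $\sum_t\ell_t$, as required.

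**Lemma 5** $\mathbb E_j[S_j-B_j]\le64nL^2D_j/\rho$.

**Proof** We also condition on $i$. If $i=1$, then $\|g_j\|\le4LG\le\rho/2$, so Lemma 4(b) applies in both cases. Since $\mathbb E v_t^2=\|a_t\|^2/d$, inequality (4) gives

$$\mathbb E S_j\le4q\,\mathbb E\|g_j\|^2\le16qn\sum_{t=1}^{2L}\|a_t\|^2.$$

We turn to the gain. By rotational symmetry, $\mathbb E[d\,\psi(v_s)u_s]=\beta_sa_s$, where $\beta_s\|a_s\|^2=d\,\mathbb E[v_s\psi(v_s)]$. We take $\beta_s=1$ if $a_s=0$. Since $y-1\le y^3/6$ for $y\ge1$, we have

$$v^2\ \ge\ v\psi(v)\ \ge\ v^2-\frac{d\,v^4}{6G^2}.$$

Moreover, $\mathbb E v_s^4=3\|a_s\|^4/(d(d+2))\le3G^2\|a_s\|^2/d^2$. Hence $\beta_s\in[\frac12,1]$, and Proposition 2 gives

$$\beta_s\langle a_s,a_t\rangle=\frac{\beta_s}2\big(\|a_s\|^2+\|a_t\|^2-\|a_s-a_t\|^2\big)\ge\frac{\|a_s\|^2+\|a_t\|^2}4-LD_j.$$

Therefore

$$\mathbb E B_j=\frac{64qn}L\sum_{s\le L<t}\beta_s\langle a_s,a_t\rangle\ge16qn\sum_{t=1}^{2L}\|a_t\|^2-64qnL^2D_j.$$

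Subtracting and using $q\le1/\rho$ proves the lemma. ■

By Theorem 3, the regret is $O(\rho+nL^2D/\rho)$. Suppose that $n\ge3$ and $D\ge G^2/n$. Then $(L^*)^3\ge n^2G^2/D$, that is,

$$n^{3/2}G/\sqrt{L^*}\le L^*\sqrt{nD}. \tag{5}$$

Take $L=\lfloor\min\{L^*,(n-1)/2\}\rfloor\ge L^*/4$ and $\rho=256L^*\sqrt{nD}$. These satisfy (3) and give regret $O(L^*\sqrt{nD})$.

If $n\le2$ or $D<G^2/n$, then $L^*\ge n/2$, and the bound $O(Rn^{3/2}\sqrt D)$ of Chiang et al. (2013, Theorem 10) suffices. Undoing the rescaling, we obtain our first result.

**Theorem 6** *For linear losses on $R\mathbb B$ and all $n,G,D,T$, there is a two-point algorithm with expected regret $O(RL^*\sqrt{nD})$.*

## 5. General Feasible Sets and Convex Loss Functions

On a general set, betting alone is not enough. For example, on a cube of radius $R$, a loss supported on one coordinate lets the player earn only $O(GR/\sqrt n)$ per round. Such a loss is sparse, however, so a few measurements locate it, and it can then be subtracted from the estimator. We show that this trade-off holds on every convex body.

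We need one geometric lemma, proved in Appendix C. For fixed vectors $c_s$ and independent standard Gaussian vectors $\xi_s$, call

$$N=\sum_s\big(\langle c_s,\xi_s\rangle\xi_s-c_s\big)$$

a *noise vector of scale* $\sigma=(\sum_s\|c_s\|^2)^{1/2}$. It has mean $0$, and $\mathbb E\|N\|^2=(n+1)\sigma^2$. A random vector is *isotropic* if it has mean $0$ and identity covariance.

**Lemma 7** *For every $n$ and $M\ge2$, there is a number $\kappa\ge24$, bounded by a universal polynomial in $\ln(nM)$, with the following property. Let $Y$ be an isotropic log-concave vector with values in a convex body $\mathcal C\subseteq M\mathbb B$, let $\Lambda(h)=\ln\mathbb E\exp\langle h,Y\rangle$, and let $N$ be a noise vector of scale $\sigma$.*

*(a) If $\|h\|\le1/\kappa$, then $h\in\mathcal C$ and $\Lambda(h)\le\kappa\|h\|^2$.*

*(b) If $\sigma\le1/\kappa$, then $\Pr[N\notin\mathcal C]\le(7n)^{-4}$.*

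*(c) If $\sigma\le n^{-1/4}/\kappa$, then $\mathbb E\Lambda(N)\le\kappa n\sigma^2$.*

Take $\kappa$ for $M=2RT\sqrt{n+2}/r$. Choose an integer $1\le L\le n$ and numbers $\beta,\rho$ with

$$\max\Big\{\frac1{\sqrt L},\frac Ln\Big\}\le\beta\le1,\qquad \rho\ge\max\Big\{\beta n^{3/2}G,\ \frac{\lambda Rn^2}{\beta L}\Big\}. \tag{6}$$

Set $\tau=2\kappa R\rho/n^2$ and $\mu=304\kappa n\tau$. With $\mathcal X=(1-1/T)\mathcal K$, the potential is

$$\Phi(\theta)=\mu\ln\left(\frac1{\operatorname{vol}\mathcal X}\int_{\mathcal X}\exp\Big(\frac{\langle\theta,w\rangle}\mu-\frac{n\|w\|^2}{R^2}\Big)dw\right).$$

Fix a block, and let $X$ have density on $\mathcal X$ proportional to this integrand at $\theta_j$. Its mean is $x=x_j$. Its density is a Gaussian density of variance $R^2/(2n)$ times a log-concave function, so its covariance is at most $\frac{R^2}{2n}I$ (Brascamp and Lieb, 1976).

Let $U$ be independent of $X$ and uniform on $(r/T)\mathbb B$. Then $X+U\in\mathcal K$. Define

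$$W=\operatorname{Cov}(X+U)^{1/2},\qquad Y=W^{-1}(X+U-x),\qquad \mathcal C=W^{-1}(\mathcal K-x).$$

The eigenvalues of $W$ lie between $r/(T\sqrt{n+2})$ and $R/\sqrt n$, so Lemma 7 applies to $Y$ and $\mathcal C$. We assume exact access to $x$ and $W$, and make no claim about running time.

A block consists of three consecutive intervals $I_1,I_2,I_3$ of $L$ rounds each. Round $t$ probes along $W\xi_t$, where the $\xi_t$ are independent standard Gaussian vectors. A fair coin names one of $I_1,I_2$ as $J$ and the other as $J'$. With $\alpha=GR/\sqrt n$, compute

$$y=\frac1L\sum_{t\in J}v_t\xi_t,\qquad z=\mathcal P_{\mathcal C}(-y/\tau),\qquad m=\mathcal P_{\alpha\mathbb B}(y+\tau z).$$

The bet is $x+Wz\in\mathcal K$. The vector $m$ records the part of the bet that did not fit. We use it as a baseline in the estimator, in the way Chiang et al. (2013) use their stored gradient:

$$Wg_j=\sum_{t\in J'\cup I_3}\gamma_t\Big(m+\big(v_t-\langle m,\xi_t\rangle\big)\xi_t\Big),$$

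where $\gamma_t=2$ on $J'$ and $\gamma_t=1$ on $I_3$.

Put $a_t=W\ell_t$, so that $v_t=\langle a_t,\xi_t\rangle$ and $\|a_t\|\le\alpha$. Given the coin and $(\xi_t)_{t\in J}$, the vector $m$ and all the $a_t$ are fixed, and $Wg_j$ has mean $\sum\gamma_ta_t$. The $a_t$ with $t\in I_1\cup I_2$ do not depend on the coin, so $g_j$ meets the requirement of step 3. The algorithm also meets the continuity condition of Lemma 1.

From now on, expectations are conditioned on the earlier blocks and on the coin. Let

$$a=\frac1L\sum_{t\in J}a_t,\qquad b_t=W\nabla f_t(x),\qquad \Delta^2=\frac{3LR^2D_j}n,\qquad \nu=\frac{\lambda R^2}{n\tau}.$$

Since $0\in\mathcal C$, we have $\|z\|\le\|y\|/\tau$. Proposition 2 and smoothness therefore give, for every $t$ in the block,

$$\|b_t-a\|\le\Delta,\qquad\|a_t-b_t\|\le\nu\|y\|, \tag{7}$$

and $a_t=b_t$ outside $I_3$. Because $y-a$ is a noise vector,

$$\mathbb E\|y\|^2\le\frac{3n}L\max_{t\in J}\|a_t\|^2\le\frac{6n}L\big(\|a\|^2+\Delta^2\big).$$

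Together with (6) and $\kappa\ge24$, this gives

$$\tau\ge2\kappa\alpha\beta,\qquad\nu\le\frac{\beta L}{48n}\le\frac1{48},\qquad\nu\,\mathbb E\|y\|^2\le\frac\beta8\big(\|a\|^2+\Delta^2\big). \tag{8}$$

Let $\zeta=a-(y+\tau z)$. As $a\in\alpha\mathbb B$, we have $\|a-m\|\le\|\zeta\|$. The key lemma says that whenever the baseline is inaccurate, the bet gains correspondingly more.

**Lemma 8** $\mathbb E B_j\ge\frac L\tau\big(\frac38\mathbb E\|\zeta\|^2+\frac\beta8\|a\|^2-4\Delta^2\big)$.

**Proof** Let $N=y-a$, so that $z=-(N+\zeta)/\tau$. By (6) and (8), $-2N/\tau$ is a noise vector of scale at most $2\alpha/(\tau\sqrt L)\le1/\kappa$. By Lemma 7(b), it lies in $\mathcal C$ except on an event $Q$ of probability at most $(7n)^{-4}$. By Lemma 7(a), $-2\beta a/\tau\in\mathcal C$ as well.

Outside $Q$, the midpoint $k=-(N+\beta a)/\tau$ of these two vectors belongs to $\mathcal C$. The optimality condition of the projection then gives

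$$0\le\langle y+\tau z,\ \tau(k-z)\rangle=\langle a-\zeta,\ \zeta-\beta a\rangle,$$

that is, $(1+\beta)\langle a,\zeta\rangle\ge\|\zeta\|^2+\beta\|a\|^2$. Since $\beta\le1$, the quantity

$$V=\tfrac12\big(\|\zeta\|^2+\beta\|a\|^2\big)-\langle a,\zeta\rangle$$

is nonpositive outside $Q$.

On $Q$, we use $V\le\frac12\|a-\zeta\|^2=\frac12\|y+\tau z\|^2\le\frac12\|y\|^2$, which holds because $0\in\mathcal C$. By convexity,

$$\mathbb E\|y\|^4\le\max_{t\in J}\mathbb E\|v_t\xi_t\|^4=3(n+4)(n+6)\max_{t\in J}\|a_t\|^4\le(22n)^2\big(\|a\|^2+\Delta^2\big)^2.$$

The Cauchy–Schwarz inequality and $\beta\ge1/n$ now give $\mathbb EV\le\frac\beta4(\|a\|^2+\Delta^2)$. Hence

$$\mathbb E\langle a,\zeta\rangle\ge\tfrac12\mathbb E\|\zeta\|^2+\tfrac\beta4\|a\|^2-\Delta^2. \tag{9}$$

Finally, $B_j=-\sum_{t\in I_3}\langle a_t,z\rangle$. Since $b_t$ is fixed and $\mathbb EN=0$, (7) gives

$$\begin{aligned}-\tau\,\mathbb E\langle a_t,z\rangle&\ge\mathbb E\langle b_t,\zeta\rangle-\nu\,\mathbb E\|y\|^2\\&\ge\mathbb E\langle a,\zeta\rangle-\tfrac18\mathbb E\|\zeta\|^2-2\Delta^2-\nu\,\mathbb E\|y\|^2.\end{aligned}$$

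Substituting (8) and (9) and summing over $I_3$ proves the lemma. ■

The cost is controlled by the same three quantities.

**Lemma 9** $\mathbb E S_j\le\frac L\tau\big(\frac38\mathbb E\|\zeta\|^2+\frac\beta8\|a\|^2+\Delta^2\big)$.

**Proof** Since $U$ is independent of $X$ and has mean $0$,

$$S_j=\mu\ln\mathbb E_X\exp\big(-\langle g_j,X-x\rangle/\mu\big)\le\mu\Lambda(-Wg_j/\mu).$$

Condition on $(\xi_t)_{t\in J}$. Then $Wg_j=h+N'$, where $h=\sum\gamma_ta_t$ and $N'$ is a noise vector whose scale $\sigma$ satisfies $\sigma^2=\sum\gamma_t^2\|a_t-m\|^2$. In particular, $\|h\|\le3L\alpha$ and $\sigma^2\le20L\alpha^2$.

By (8), $\mu\ge608\kappa^2n\alpha\beta$. By (6), $\beta\ge L/n$ and $\beta^3\ge L^{3/2}/n^2$. It follows that

$$\frac{2\|h\|}\mu\le\frac L{\kappa n\beta}\le\frac1\kappa,\qquad\frac{2\sigma}\mu\le\frac{\sqrt L}{\kappa n\beta}\le\frac{n^{-1/3}}\kappa.$$

By the convexity of $\Lambda$ and Lemma 7(a) and (c), the conditional mean of $S_j$ is at most

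$$\frac\mu2\Lambda\Big(\frac{-2h}\mu\Big)+\frac\mu2\,\mathbb E\Lambda\Big(\frac{-2N'}\mu\Big)\le\frac{2\kappa}\mu\big(\|h\|^2+n\sigma^2\big)=\frac{\|h\|^2+n\sigma^2}{152\,n\tau}.$$

Let $d=\Delta+\nu\|y\|$. By (7), $\|h\|\le3L(\|a\|+d)$ and $\sigma^2\le5L(\|\zeta\|+d)^2$. Since $L\le\beta n$,

$$\|h\|^2+n\sigma^2\le nL\big(10\|\zeta\|^2+18\beta\|a\|^2+28d^2\big).$$

Now remove the conditioning. By (8), $\mathbb Ed^2\le3\Delta^2+\beta\|a\|^2/192$. Thus

$$\mathbb ES_j\le\frac L{152\,\tau}\big(10\,\mathbb E\|\zeta\|^2+19\beta\|a\|^2+84\Delta^2\big),$$

which implies the lemma. ■

The two lemmas give $\mathbb E[S_j-B_j]\le5L\Delta^2/\tau\le RnL^2D_j/\rho$.

It remains to bound $A$. Let $\bar\pi$ be the best fixed action, and let $\pi$ be the centroid of the set $(1-1/T)^2\bar\pi+\frac1T\mathcal X\subseteq\mathcal X$. Then $\|\pi-\bar\pi\|\le3R/T$, so comparing with $\pi$ instead of $\bar\pi$ costs at most $3GR$. Restricting the integral in $\Phi$ to this set and applying Jensen's inequality gives

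$$\Phi(\theta)\ge\langle\theta,\pi\rangle-\mu n(1+\ln T).$$

As $\Phi(0)\le0$, we may take $A=\mu n(1+\ln T)=\tilde O(R\rho)$. Also, $LG\le\rho$ by (6). Theorem 3 thus bounds the expected regret by

$$\tilde O\big(R\rho+RnL^2D/\rho\big). \tag{10}$$

For linear losses with $D\ge G^2$, take $L=\lfloor L^*\rfloor\le n^{2/3}$, $\beta=1/\sqrt L$ and $\rho=2L^*\sqrt{nD}$. Since $\lambda=0$, (5) shows that (6) holds, and we obtain the following.

**Theorem 10** *For linear losses with $D\ge G^2$ on any feasible set, there is a two-point algorithm with expected regret $\tilde O\big(Rn^{7/6}G^{2/3}D^{1/6}+R\sqrt{nD}\big)$.*

For convex losses, take $\beta=1$ and $\rho=\max\{n^{3/2}G,\ \lambda Rn^2/L,\ L\sqrt{nD}\}$, so that (10) is $\tilde O(R\rho)$. The last two terms are equal at $L=(\lambda R)^{1/2}n^{3/4}D^{-1/4}$. Clipping this value to $[1,n]$ and rounding it down gives the next result.

**Theorem 11** *For $\lambda$-smooth convex losses on any feasible set, there is a two-point algorithm with expected regret*

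$$\tilde O\Big(R\sqrt{nD}+\lambda^{1/2}R^{3/2}n^{5/4}D^{1/4}+GRn^{3/2}+\lambda R^2n\Big).$$

## 6. Lower Bound

We now show that Theorem 6 is optimal. Again let $\mathcal K=\mathbb B$. The adversary hides a fixed drift behind noise that is renewed in every block.

Take $k$ blocks of $2L$ rounds each, and independent standard Gaussian vectors $\xi_0,\dots,\xi_k$. Let

$$\epsilon=\frac18\sqrt{\frac n{Lk}},\qquad\sigma=10^{-3}\sqrt{\frac{DL}{nk}},\qquad Z_j=\epsilon\xi_0+\xi_j.$$

In the $s$-th round of block $j$, the loss vector is $\sigma b_sZ_j$, where $b_s=\min\{s,2L-s\}/L$. Note that $\sum_sb_s=L$. Each block ends at zero, so the deviation is $\frac{2\sigma^2}L\sum_j\|Z_j\|^2$, and we may fill any later rounds with zero losses.

We choose $L$ and $k$ as follows.

- If $L^*<128$, let $L=1$ and let $k$ be sufficiently large in terms of $n,G,D$.
- If $L^*\ge128$, let $L=\lfloor L^*/128\rfloor$ and $k=\lfloor(n/(128L))^2\rfloor$.

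In the second case, $k\ge\frac12(n/L^*)^2$ and $(L^*)^3\le n^2G^2/D$. Hence, in both cases,

$$L\ge L^*/256,\qquad k\ge DL/G^2,\qquad\epsilon^2\le8. \tag{11}$$

**Lemma 12** *Against these random losses, every player has expected regret at least $\sigma n\sqrt{Lk}/64$.*

**Proof** We may fix the player's random choices. We may also tell her $\langle Z_j,w\rangle$ for each action $w$ that she plays in block $j$. Apply Gram–Schmidt orthogonalization to the actions within each block. Her information is then a sequence of at most $4Lk$ values $\langle Z_j,u_i\rangle$. Each $u_i$ is a unit vector or zero, is determined by the earlier values, and is orthogonal to the earlier vectors of its block.

Given $\xi_0$ and the earlier values, the component of $\xi_j$ orthogonal to those earlier vectors is still standard Gaussian. This has two consequences for the history $\mathcal F$ before any round of block $j$.

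First, $\mathbb E[\xi_j\mid\xi_0,\mathcal F]=\sum_i\langle\xi_j,u_i\rangle u_i$, where the sum runs over the at most $4L$ vectors used so far in that block. By Jensen's inequality, $\mathbb E\|\mathbb E[\xi_j\mid\mathcal F]\|^2\le4L$.

Second, each value with $u_i\ne0$ equals $\epsilon\langle\xi_0,u_i\rangle$ plus fresh standard Gaussian noise. The posterior of $\xi_0$ is therefore Gaussian with covariance $(I+\epsilon^2\sum_iu_iu_i^\top)^{-1}$, whose trace is at least $n-4Lk\epsilon^2$. By the law of total variance, $\mathbb E\|\mathbb E[\xi_0\mid\mathcal F]\|^2\le4Lk\epsilon^2$.

Combining the two bounds, we get

$$\mathbb E\big\|\mathbb E[Z_j\mid\mathcal F]\big\|\le2\epsilon^2\sqrt{Lk}+2\sqrt L=\tfrac14\epsilon\sqrt n+2\sqrt L.$$

If $L^*\ge128$, then $128L\sqrt k\le n$, which means that $2\sqrt L\le\frac18\epsilon\sqrt n$. If $L^*<128$, only the first round of a block has a nonzero loss, and in that round the term $2\sqrt L$ is absent. In both cases, the player's expected total loss is at least $-\frac38\sigma Lk\epsilon\sqrt n$.

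The best fixed action has expected total loss

$$-\sigma L\,\mathbb E\Big\|\sum_jZ_j\Big\|\le-\sigma Lk\epsilon\,\mathbb E\|\xi_0\|\le-\tfrac12\sigma Lk\epsilon\sqrt n.$$

The difference is at least $\frac18\sigma Lk\epsilon\sqrt n=\sigma n\sqrt{Lk}/64$. ■

Gaussian losses may violate the bounds $G$ and $D$. In Appendix D, we show that this is rare.

**Lemma 13** *The event $Q$ that the deviation exceeds $D$ or that some loss vector has norm above $G$ has probability at most $10^{-4}\epsilon^2$.*

The absolute value of the regret is at most $2\sigma L\sum_j\|Z_j\|$, which has root mean square at most $6\sigma Lk\sqrt n$ by (11). By the Cauchy–Schwarz inequality, $Q$ contributes at most $0.06\,\sigma Lk\epsilon\sqrt n\le\sigma n\sqrt{Lk}/128$ to the expected regret. Some fixed sequence outside $Q$ must therefore cause an expected regret of at least

$$\frac{\sigma n\sqrt{Lk}}{128}=\frac{10^{-3}}{128}\,L\sqrt{nD}.$$

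Together with (11) and Theorem 6, this establishes (2).

**Theorem 14** *For all $n,G,D$ and all sufficiently large $T$, the minimax expected regret for linear losses on $R\mathbb B$ with two-point feedback is $\Theta(RL^*\sqrt{nD})$.*

## Appendix A. Proof of Lemma 1

For $0<\delta<r$, play the two feasible points $(1-\delta/r)\hat x_t\pm\delta u_t/\|u_t\|$. In place of $v_t$, use the difference of their losses times $\|u_t\|/(2\delta)$. Both points are within $\delta'=\delta(1+R/r)$ of $\hat x_t$. Hence the loss paid differs from $f_t(\hat x_t)$ by at most $G\delta'$, and the observation is off by $\varepsilon_t\|u_t\|$ with $|\varepsilon_t|\le\lambda\delta'$. For linear losses $\varepsilon_t=0$, and we are done.

Otherwise, fix the random choices. By the Arzelà–Ascoli theorem, the admissible tuples $(\nabla f_1,\dots,\nabla f_T)$ form a compact set in the uniform norm. By induction on $t$, each $\hat x_t$ is a continuous function of this tuple and of $(\varepsilon_1,\dots,\varepsilon_T)\in[-1,1]^T$, and is therefore uniformly continuous.

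As $\delta\to0$, the points $\hat x_t$ thus converge to those of the exact algorithm, uniformly over all loss sequences. The resulting change in total loss is at most $2GRT$, so dominated convergence over the random choices completes the proof.

## Appendix B. Proof of Lemma 4

Write $F=\Phi(\theta)\ge\rho$, so that $1-\|x\|^2=\rho^2/F^2$.

Suppose $i=2$. Then $h\perp\theta$. In (a), we have $\|x-q_2h\|^2=\|x\|^2+\|h\|^2/F^2\le1$. In (b), the left side is $\sqrt{F^2+\|h\|^2}-F\le q_2\|h\|^2/2$.

Suppose $i=1$ and $\|h\|\le\rho/2$. Then $q_1\|h\|\le\rho^2/(2F^2)\le1-\|x\|$, which proves (a). Since $\Phi$ is $1$-Lipschitz, it is at least $F/2$ on the segment from $\theta$ to $\theta-h$. Its second derivative along $E_1$ is $\rho^2/\Phi^3\le8q_1$ on that segment, and (b) follows from Taylor's theorem.

## Appendix C. Proof of Lemma 7

Here $C$ and $c$ denote positive universal constants that may change from line to line, and $\xi$ is a standard Gaussian vector. For a real random variable $V$, write $|V|_p=(\mathbb E|V|^p)^{1/p}$. We use three known facts about an isotropic log-concave vector $Y$ in $\mathbb R^n$.

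- **(F1)** For every $h$ and $p\ge q\ge1$, $|\langle h,Y\rangle|_p\le C\frac pq|\langle h,Y\rangle|_q$ (Borell's inequality; see Brazitikos et al., 2014, Section 2.4).
- **(F2)** For every $p\ge1$, $(\mathbb E\|Y\|^p)^{1/p}\le C(\sqrt n+p)$ (Paouris, 2006).
- **(F3)** Let $\mathcal C$ be a convex body, not necessarily symmetric, with $0$ in its interior. Its gauge $\|w\|_{\mathcal C}=\inf\{s>0:w\in s\mathcal C\}$ satisfies $\mathbb E\|\xi\|_{\mathcal C}\le C\ln^C(3n)\,\mathbb E\|Y\|_{\mathcal C}$ (Bizeul and Klartag, 2025).

**Part (a).** For a unit vector $u$, (F1) gives

$$\mathbb E\max\{\langle u,Y\rangle,0\}=\tfrac12|\langle u,Y\rangle|_1\ge c.$$

The support function of $\mathcal C$ is thus at least $c$ in every direction, so $c\mathbb B\subseteq\mathcal C$. For $\|h\|\le c$, (F1) also gives

$$\Lambda(h)\le\sum_{p\ge2}\frac{(Cp\|h\|)^p}{p!}\le C\|h\|^2.$$

**Decoupling.** For the other two parts, we use the standard decoupling of Gaussian chaos. Let $\phi$ be convex and nonnegative, and let the $\xi_s'$ be independent copies of the $\xi_s$. We apply Jensen's inequality, then the rotation $(\xi_s,\xi_s')\mapsto(\xi_s+\xi_s',\,\xi_s-\xi_s')/\sqrt2$, and then convexity:

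$$\begin{aligned}\mathbb E\phi(N)&\le\mathbb E\phi\Big(\sum_s(\xi_s\xi_s^\top-\xi_s'\xi_s'^\top)c_s\Big)\\&=\mathbb E\phi\Big(\sum_s(\xi_s\xi_s'^\top+\xi_s'\xi_s^\top)c_s\Big)\\&\le\mathbb E\phi\Big(2\sum_s\langle c_s,\xi_s'\rangle\xi_s\Big)=\mathbb E\phi(2V\xi).\end{aligned} \tag{12}$$

Here $V=(\sum_s\langle c_s,\xi_s'\rangle^2)^{1/2}$ is independent of $\xi$. We have $\mathbb EV^2=\sigma^2$, and Minkowski's inequality gives $|V|_p\le\sqrt p\,\sigma$ for $p\ge2$.

**Part (b).** The gauge of $\mathcal C$ is $C$-Lipschitz by part (a), and $\|Y\|_{\mathcal C}\le1$. By (12), (F3) and Gaussian concentration,

$$\big(\mathbb E\|N\|_{\mathcal C}^p\big)^{1/p}\le C\sigma\sqrt p\,\big(\ln^C(3n)+\sqrt p\big).$$

Take $p=4\ln(7n)$. For a large enough $\kappa$ of the stated size, the right side is at most $1/e$. Markov's inequality then gives $\Pr[\|N\|_{\mathcal C}>1]\le e^{-p}=(7n)^{-4}$.

**Part (c).** Let $q=\lceil\sqrt n+4\ln M\rceil$. We first claim that

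$$\mathbb E\Lambda(s\xi)\le Cs^2q^2\qquad\text{for }0\le s\le c/\sqrt q. \tag{13}$$

Let $A_p=(\mathbb E_Y|\langle\xi,Y\rangle|^p)^{1/p}$, which is a function of $\xi$. By (F2), $\mathbb EA_p^p\le(Cq\sqrt p)^p$ for $2\le p\le q$. By Markov's inequality, the event $\mathcal E=\{A_q\le Cq^{3/2}\}$ fails with probability at most $e^{-q}\le M^{-4}$. On $\mathcal E$, (F1) gives $A_p\le Cp\sqrt q$ for all $p>q$.

We expand the exponential and use $p^p\le e^pp!$. With $b=Csq$, this gives

$$\mathbb E\big[(e^{\Lambda(s\xi)}-1)\mathbf 1_{\mathcal E}\big]\le\sum_{p=2}^q\frac{b^p}{\sqrt{p!}}+\sum_{p>q}\Big(\frac b{\sqrt q}\Big)^p\le2b^2e^{b^2}+2b^2.$$

The last step uses $b/\sqrt q\le\frac12$ and the Cauchy–Schwarz bound $\sum_{p\ge0}b^p/\sqrt{p!}\le\sqrt2\,e^{b^2}$. By Jensen's inequality,

$$\mathbb E[\Lambda(s\xi)\mathbf 1_{\mathcal E}]\le\ln\big(1+4b^2e^{b^2}\big)\le5b^2.$$

Hoeffding's lemma gives $\Lambda(h)\le M^2\|h\|^2/2$ for every $h$. By the Cauchy–Schwarz inequality, the complement of $\mathcal E$ therefore contributes at most $s^2n$. This proves (13).

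For a large enough $\kappa$ of the stated size, $\sigma\le n^{-1/4}/\kappa$ implies $2e\sigma\sqrt{4\ln M}\le c/\sqrt q$. Markov's inequality with $p=4\ln M$ then gives $\Pr[2V>c/\sqrt q]\le M^{-4}$. In (12), we use Hoeffding's bound on this event and (13) outside it:

$$\mathbb E\Lambda(N)\le Cq^2\sigma^2+2M^2n\,|V|_4^2\,M^{-2}\le(Cq^2+8n)\sigma^2\le\kappa n\sigma^2.\qquad\blacksquare$$
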